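# No Split Required: Harnessing Spurious Features Without Identifying Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Spurious features can be used optimally in an unlabeled test domain if one is given a calibrated stable predictor and conditionally independent unstable features. Finding these two ingredients is the hard part, and we show that it can be skipped. Our learner sees an arbitrary unknown mixture of latent features, in any dimension, and predicts on each of a sequence of overlapping domains before seeing its labels. It needs only accurate class and domain classifiers and enough unlabeled data. On all but $O((k+\log(1/\varepsilon))/\varepsilon)$ domains, however the sequence is chosen, it comes within $\varepsilon$ of the best head trained *with test labels* on any $k$-bit representation. It also harnesses features that were uninformative in every earlier domain. For binary labels and a latent stable predictor with at least three confidence levels, it gains $\Omega(G^2)$ over that predictor when the Bayes predictor gains $G$. We prove that both the rate in $k$ and this square law are optimal.

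## 1 Introduction

A feature whose relationship with the label changes across domains can still be useful within each domain. Eastwood et al. [1] showed how to use it without test labels. Their Stable Feature Boosting (SFB) trains on pseudo-labels from a stable feature $X_S$ and recovers the Bayes predictor based on $X_S$ and an unstable feature $X_U$, provided that $X_S\perp X_U\mid Y$. The guarantee takes $X_S$, $X_U$ and $\Pr[Y\mid X_S]$ as given. In practice all three are learned from a raw input $X$, and that step has no guarantee.

A small example shows what can go wrong. Let $Y$, a shape $X_1$ and a color $X_2$ be uniform signs. In training, shape equals $Y$ with probability $0.75$ and color is an independent coin. At test time, color agrees with shape 70% of the time. There are two explanations:

- **World A.** Color now equals $Y$ with probability $0.9$, independently of shape given $Y$. The feature that shifted is $X_2$.
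- **World B.** Color now copies shape with probability $0.7$, independently of everything else. The feature that shifted is $X_1X_2$.

Both splits are exactly complementary in training. SFB with the first split follows color. This raises accuracy from 75% to 90% in World A and lowers it to 60% in World B. So what can be safely harnessed when nobody supplies the split?

**Structure and contributions.** We review related work in §2 and set up the problem in §3. We state the results in §4, give the algorithm in §5, and discuss limitations in §6. Full proofs are in the appendices.

- **Algorithmic:** We introduce Context Boosting, which adapts without test labels and estimates neither a stable predictor nor a split.
- **Guarantees:** It matches labeled retraining on any fixed representation, except on a number of domains that does not depend on the dimension or the mixing. It also gains from features outside that representation (Thm. 4.4), and is nearly Bayes-optimal when each domain's shift is categorical (Cor. 4.5).
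- **Limits:** The rate and the square law cannot be improved. For an entirely new feature, we determine exactly how much any label-free learner can extract (Thm. 4.6).

## 2 Related Work

**Invariant prediction and identifiability.** Invariant risk minimization [2] can need more domains than there are spurious dimensions [3]. Logarithmically many suffice in a linear Gaussian model [4], and there are also computational obstacles [5]. Under nonlinear mixing, Kong et al. [6] identify the changing latent variables from a number of domains linear in their dimension. These works ask for recovery of features. We ask only for good predictions on all but a few domains. To our knowledge, ours is the first such guarantee against a labeled benchmark that is independent of both dimension and mixing.

**Adaptation without labels.** Besides SFB, the closest model is sparse joint shift [7, 8], which is label shift [9] conditional on a few coordinates or on a given feature. We let that feature be unknown, nonlinear and of unbounded dimension. Marginal transfer learning [10] and environment-adaptive covariate selection [11] learn an adaptation rule from many training domains. Our main theorem needs no distribution over domains.

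**Adaptation with labels.** Retraining a head on fixed features with test labels is a strong remedy for spurious correlations [12, 13]. It serves as our benchmark.

**Techniques.** Lemma A.1 is the pinning argument of Montanari [14] and Raghavendra and Tan [15], applied to domains. Recovering moments of random coefficients by polynomial regression is due to Beran and Hall [16], and a related derivative identity appears in [17]. Domain classifiers are used as features in [18]. Our lower bound uses measure-preserving ambiguities of the kind familiar from nonlinear ICA [19].

| Method | Test labels | Must be given or identified | Benchmark |
|---|---|---|---|
| IRM [2] | no | stable features | stable predictor |
| Head retraining [12, 13] | yes | a representation | best head on it |
| SFB [1] | no | split and stable predictor | Bayes predictor |
| Context Boosting | no | no features | best head on every low-entropy representation, plus a square-law gain |

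## 3 Problem Setup: Adapting Without a Split

**Setup.** Let $X$ take values in any measurable space, and let $Y\in\{1,\dots,K\}$. There is a labeled reference domain $P_0$ and an arbitrary sequence of domains $P_1,\dots,P_T$. The learner outputs a predictor $f_t$ for $P_t$ using unlabeled data from $P_t$ and labeled data from earlier domains. Define

$$\eta(x)_y=P_0(Y=y\mid X=x),\qquad w_t(x)_y=\frac{dP_t}{dP_0}(x,y),\qquad r_t=\langle\eta,w_t\rangle .$$

Then $r_t$ is the density ratio of the unlabeled distributions, and $P_t(Y=y\mid X)=\eta_yw_{t,y}/r_t$. The posterior $\eta$ uses all features of the reference domain, so it need not be stable.

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\mathbb E$ and $\mathbb E_t$ for expectations under $P_0$ and $P_t$, and $\|V\|^2=\mathbb E|V|^2$.

**Benchmark.** The loss is the Brier score $L_t(f)=\mathbb E_t|f-e_Y|^2$, averaged over any randomness in $f$, where $e_y$ is the $y$th basis vector. For a random variable $Z$, let $L_t^*(Z)$ be the least loss of any function of $Z$. This is the loss of a head on $Z$ trained with unlimited test labels. The Bayes loss is $L_t^*(X)$.

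**Inputs.** We reduce adaptation to ordinary probabilistic classification. For an accuracy $\delta\in(0,1]$, the learner has the following fixed estimates:

- A class predictor $\hat\eta$ with $\|\hat\eta-\eta\|\le\delta$, taking at most $(5/\delta)^K$ values in the simplex. Rounding any $\delta/2$-accurate estimate gives one.
- For the current domain, a ratio $\hat r_t$ with $\|\hat r_t-r_t\|\le\delta$. This comes from discriminating unlabeled samples of $P_t$ and $P_0$.
- For earlier domains, ratios $\hat w_s$ with $\|\hat w_s-w_s\|\le\delta/\sqrt T$. These come from discriminating labeled samples.

It also has $n$ fresh unlabeled samples from $P_0$. All of this is available in the population setting customary in work on the number of domains.

**Three questions.**

1. Can the learner be safe, meaning no worse than a stable predictor that it cannot identify?
2. Can it match a head trained with test labels?
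3. Can it use a feature that becomes informative for the first time in the test domain?

## 4 Theory: How Much Can Be Harnessed Without Knowing the Features?

We make three assumptions.

**Definition 4.1 (Shifting feature).** $U=u(X)$ is a *shifting feature* if every $w_t$ is a function of $U$. Equivalently, the law of $X$ given $(U,Y)$ is the same in all domains.

The choice $U=X$ always qualifies. The substantive assumption is that some shifting feature leaves information about the label unaccounted for.

**Definition 4.2 (Informative remainder).** The remainder is *informative of order $J$*, with constant $\rho>0$, if for every $1\le j\le J$ and every symmetric tensor $A$ of order $j$ on $\mathbb R^K$,

$$\mathbb E\big[\langle A,\eta^{\otimes j}\rangle^2\mid U\big]\ge\rho|A|^2\quad\text{a.s.}$$

**Definition 4.3 (Overlap).** The domains have *overlap $\Gamma$* if $\Gamma^{-1}\le w_{t,y}\le\Gamma$ and $\eta_y\ge\Gamma^{-1}$ for all $t,y$. We clip $\hat w_t$ and $\hat r_t$ to $[\Gamma^{-1},\Gamma]$.

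**Relation to complementarity.** Suppose $X$ is an arbitrary invertible mixture of complementary features $(X_S,X_U)$, and the law of $X_S$ given $Y$ is fixed. Then $X_U$ is a shifting feature.

For binary labels with overlap, the remainder is informative of order $J$ as soon as $P_0(Y\mid X_S)$ takes at least $J+1$ values. Indeed, given $X_U$, the logit of $\eta$ is a translate of the stable logit, and a nonzero binary form of degree at most $J$ has at most $J$ zeros on the simplex. Compactness of the range of $P_0(Y\mid X_U)$ allowed by overlap gives a constant $\rho$ that depends only on $J$, $\Gamma$ and the law of the stable predictor.

Complementarity itself is not required, and label shift is allowed. The CE-DD data of [1], whose observed coordinates violate complementarity, satisfy our assumptions with $J=1$ and $U=\operatorname{XOR}(X_S,X_U)$.

Order-one informativeness cannot be dropped, even if $U$ is known. If a unit vector $v(U)$ lies in the kernel of $\mathbb E[\eta\eta^\top\mid U]$, the ratios $\mathbf 1\pm v/2$ give identical unlabeled data and different posteriors.

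### 4.1 Matching test labels, and a square law

Let $H(\Phi)$ be the entropy of $\Phi(X)$ under $P_0$. Given $X$, let

$$N_t\sim\operatorname{Binomial}\big(J-1,\ \hat r_t(X)/(2\Gamma)\big),$$

which is a noisy reading of the test domain's density ratio.

**Theorem 4.4 (Adaptation without a split).** *Suppose the domains have overlap $\Gamma$ and some shifting feature has a remainder informative of order $J$. Run Algorithm 1 with $n\ge2^{\ell T}/\delta^2$, where $\ell=K+\dots+K^J$. For every discrete representation $\Phi(X)$ there are $\varepsilon_1,\dots,\varepsilon_T\ge0$ with*

$$\sum_{t=1}^T\varepsilon_t\le H(\Phi)+K\log(5/\delta)\tag{4.1}$$

*such that the following hold for every $t$.*

*(a) $L_t(f_t)\le L_t^*(\Phi,\hat\eta,N_t)+c_2(\delta^2+\varepsilon_t)\le L_t^*(\Phi)+c_2(\delta^2+\varepsilon_t)$.*

*(b) If $J\ge2$, then*

$$L_t(f_t)\le L_t^*(\Phi)-c_1\big(L_t^*(\Phi)-L_t^*(X)\big)^2+c_2(\delta^2+\varepsilon_t).$$

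*The constants $c_1,c_2>0$ depend only on $K,J,\Gamma,\rho$. Part (a) also holds for classification error, with remainder $c_2(\delta+\sqrt{\varepsilon_t})$.*

The algorithm knows neither $U$ nor $\Phi$, so $\Phi$ may be chosen in hindsight using all labels. The budget (4.1) does not grow with $T$. With $\delta^2\asymp\varepsilon$, the remainder exceeds $\varepsilon$ on only $O((H(\Phi)+\log(1/\varepsilon))/\varepsilon)$ domains.

*Proof sketch.* Each labeled domain reveals $w_s$, a function of the unknown $U$. We keep a few noisy bits of it and call the accumulated bits the *context*. If the next domain's bits depend on $(\Phi,\hat\eta)$ given the context, then adding them reduces the conditional entropy of $(\Phi,\hat\eta)$. That can happen only a few times. On every other domain, the low moments of $w_t$ are nearly unrelated to $(\Phi,\hat\eta)$ given the context. This replaces complementarity.

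The context depends essentially only on $U$, so $\eta$ still varies within each context. There, $r_t=\langle\eta,w_t\rangle$ is a regression with random coefficients. Regressing $r_t^j$ on $\eta^{\otimes j}$ recovers the moments of $w_t$, which determine how $Y$ relates to $N_t$.

For (b), suppose $N_t$ says nothing about $Y$. Then the second moment of $w_t$ has rank one within each context. So $w_t$ has a fixed direction there, and nothing was left to gain. Appendices A and B give the proofs. ∎

**Corollary 4.5.** *Work in the setting of Theorem 4.4, with $\varepsilon\in(0,1/2)$ and suitable $\delta$.*

*(i) **Safety and gain.** Let $g$ be any fixed predictor, such as the unknown stable one. If $J\ge2$, then on all but $O(\varepsilon^{-1}\log(1/\varepsilon))$ domains,*

$$L_t(f_t)\le L_t(g)-c_1\big(L_t(g)-L_t^*(X)\big)^2+\varepsilon .$$

*For $J=1$ this holds without the squared term.*

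*(ii) **One test domain.** Suppose $m\ge2$ training domains and one test domain are exchangeable, together with their estimates. Use a uniformly random number of the training domains. For each fixed $\Phi$, the Brier bounds of Theorem 4.4 hold on the test domain in expectation, with remainder $O((H(\Phi)+\log m)/m)$.*

*(iii) **Categorical shifts.** Suppose each $w_t$ takes at most $M$ values, and $\eta$ given $U$ has density at most $\Lambda$ on the simplex. For suitable $J$, we have $L_t(f_t)\le L_t^*(X)+\varepsilon$ on all but a number of domains depending only on $\varepsilon,M,\Lambda,K,\Gamma$.*

In (iii), every domain may introduce its own spurious feature. No fixed representation of bounded entropy need contain them all.

### 4.2 Matching lower bounds

Here the learner is given more: the full labeled distribution of every domain except $P_t$, and the full unlabeled distribution of $P_t$.

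**Theorem 4.6 (Optimality).** *For every $T$ there are random instances on which every such learner obeys the following bounds, in expectation over the instance and for every $t$.*

*(a) **Only the density ratio can be used.** Fix any law of an independent pair $(\eta,w)$ with overlap $\Gamma$ and $\mathbb E\langle\eta,w\rangle=1$. There is an instance in which every $(\eta,w_t)$ has this law, $U\perp\eta$ under $P_0$, and $L_t(f_t)\ge L_t^*(\eta,r_t)$.*

*(b) **The square is necessary.** For each $\sigma\in(0,1/4]$, there is an instance in which $\eta$ is stable and $L_t(\eta)-L_t^*(X)\asymp\sigma^2$, but $L_t(\eta)-L_t(f_t)\le O(\sigma^4)$.*

*(c) **The rate is necessary.** If $k$ divides $T$, there is an instance with a representation of entropy at most $k+O(\log 2T)$ for which $L_t(f_t)-L_t^*(\Phi)\ge\Omega(k/T)$.*

*The instances in (b) and (c) have $K=2$ and $\Gamma=4$. They are informative of every order $J$, with $\rho$ depending only on $J$.*

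For $k\ge\log T$, the optimal average excess loss therefore has order $k/T$. Part (a) is exact when the remainder is informative of every order. As $\delta\to0$ and then $J\to\infty$, the pair $(\hat\eta,\,2\Gamma N_t/(J-1))$ converges in probability to $(\eta,r_t)$. Continuous predictors are dense, so the benchmark of Theorem 4.4(a) reaches $L_t^*(\eta,r_t)$.

The condition $J\ge2$ in the square law is also needed. Repeat the example of §1 with a fresh color and a random world in each domain. Its stable predictor has two values, so order one holds. The square law would force the learner to stay near that predictor in World B and to improve on it by a constant in World A. The learner cannot tell which world it is in.

## 5 Algorithm: Context Boosting

Write the binomial probabilities as polynomials in $r$:

$$b_\nu(r)=\binom{J-1}{\nu}\Big(\frac r{2\Gamma}\Big)^\nu\Big(1-\frac r{2\Gamma}\Big)^{J-1-\nu}=\sum_{j=1}^J\beta_{\nu j}\,r^{j-1}.$$

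Let $\operatorname{nor}(a)$ be the positive part of a vector $a$, scaled to sum to one. It is the uniform vector if that positive part is zero.

**Algorithm 1 (prediction in domain $t$).**

1. **Form contexts.** Given a point $x$, flip an independent coin with bias $\prod_{i\le j}\hat w_s(x)_{y_i}/(2\Gamma^J)$ for every $s<t$, every $1\le j\le J$ and every tuple $(y_1,\dots,y_j)$. Let $B_s$ be the $\ell$ outcomes for domain $s$. The context is $C=(B_1,\dots,B_{t-1})$.
2. **Regress.** Draw a context for each of the $n$ reference points. For each context $c$ and each $j\le J$, let $A_j(c)$ minimize
$$\sum_{i:\,C_i=c}\big(\langle A,\hat\eta(X_i)^{\otimes j}\rangle-\hat r_t(X_i)^j\big)^2$$
over symmetric tensors $A$ with entries in $[0,\Gamma^j]$.
3. **Recover labeled moments.** At a test point, draw $C$ and $N_t$ with fresh coins, and set
$$\hat\mu_{j,y}=\hat\eta_y\,\big\langle A_j(C),\ e_y\otimes\hat\eta^{\otimes(j-1)}\big\rangle .$$
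4. **Predict.** Output $f_t=\operatorname{nor}\big(\sum_j\beta_{N_t j}\,\hat\mu_j\big)$.

For $J=1$, this corrects for label shift within each context. The higher powers of $\hat r_t$ are what allow the use of new features.

## 6 Conclusion & Future Work

The split into stable and unstable features does not have to be recovered. Past domains supply a context in which an ordinary predictor can play the stable predictor's role, and the test domain's density ratio gives access to new features.

**Cost within domains.** Our bounds are sharp in the number of domains. They take accurate classifiers as input, and the unlabeled sample size and running time are exponential in the number of domains used. In Cor. 4.5(ii), this cost is polynomial in $e^{H(\Phi)}$ at fixed accuracy, but exponential in $1/\varepsilon$. We do not give a fully polynomial algorithm, and we report no experiments.

**Shifts in the stable feature.** Eastwood et al. allow the marginal of $X_S$ to change arbitrarily, whereas we need some informative part of $X$ to keep its conditional law. Our model drops complementarity but does not contain that case. Extending Theorem 4.4(a) to it remains open.

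# Appendices

## A Proof of Theorem 4.4(a)

In Appendices A and B, constants in $\lesssim$ and $O(\cdot)$ depend only on $K,J,\Gamma,\rho$. Put $Z=(\Phi,\hat\eta)$ and define, under $P_0$,

$$\varepsilon_t=I(Z;B_t\mid B_1,\dots,B_{t-1}).$$

Here $B_t$ denotes the coins that Step 1 attaches to domain $t$ once it is labeled. The chain rule gives $\sum_t\varepsilon_t=I(Z;B_1,\dots,B_T)\le H(Z)$, which proves (4.1).

Fix $t$ and drop it from $w,r,\hat r,N$. Set

$$\gamma=\delta+\sqrt{\varepsilon_t},\qquad W_j=\mathbb E[w^{\otimes j}\mid C],\qquad W_j^Z=\mathbb E[w^{\otimes j}\mid Z,C].$$

**Lemma A.1 (Pinning).** *For $j\le J$, $\|W_j^Z-W_j\|\lesssim\gamma$.*

*Proof.* Let $B$ be one coin of $B_t$. Pinsker's inequality gives

$$\big\|\mathbb E[B\mid Z,C]-\mathbb E[B\mid C]\big\|^2\le\tfrac12I(Z;B\mid C)\le\tfrac12\varepsilon_t .$$

Given $(X,C)$, the mean of $2\Gamma^JB$ is an entry of $\hat w_t^{\otimes j}$. Summing over entries proves the claim with $\hat w_t$ in place of $w$. Finally, $\|\hat w_t^{\otimes j}-w^{\otimes j}\|\lesssim\delta$, and conditional expectation is a contraction. ∎

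**Lemma A.2 (The context leaves an informative remainder).** *Let $\Delta(c)$ be symmetric tensors of order $j\le J$ with entries of size $O(1)$. Then*

$$\|\Delta(C)\|\lesssim\|\langle\Delta(C),\hat\eta^{\otimes j}\rangle\|+\delta .$$

*Proof.* Let $C^*$ be a context drawn using the true ratios $w_s$. These are functions of $U$, so $C^*\perp X\mid U$. Definition 4.2 gives

$$\sqrt\rho\,\|\Delta(C^*)\|\le\|\langle\Delta(C^*),\eta^{\otimes j}\rangle\|.\tag{A.1}$$

Let $\kappa_c(x)$ and $\kappa_c^*(x)$ be the probabilities of $C=c$ and $C^*=c$ given $X=x$. Squared Hellinger distance is subadditive over independent coins, and all biases lie in $[\Gamma^{-2J}/2,\,1/2]$. Hence

$$\sum_c\mathbb E\big(\sqrt{\kappa_c}-\sqrt{\kappa_c^*}\big)^2\lesssim\sum_{s<t}\|\hat w_s-w_s\|^2\le\delta^2 .$$

For bounded $F$ we have $\|F(X,C)\|^2=\sum_c\mathbb E|F(X,c)\sqrt{\kappa_c}|^2$. By the triangle inequality, $\|F(X,C)\|$ and $\|F(X,C^*)\|$ therefore differ by $O(\delta\sup|F|)$. Apply this to both sides of (A.1), and replace $\eta$ by $\hat\eta$ at a further cost $O(\delta)$. ∎

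**Lemma A.3 (Regression).** *Averaged over the reference sample, $\|A_j(C)-W_j\|^2\lesssim\gamma^2$.*

*Proof.* Write $\phi=\hat\eta^{\otimes j}$, $\Delta=A_j-W_j$ and $p_c=P_0(C=c)$. Let $\zeta_c$ be the sum of the Euclidean errors in the sample averages of $\phi\phi^\top1_{C=c}$ and $\phi\,\hat r^j1_{C=c}$. Its second moment is $O(p_c/n)$. There are at most $2^{\ell T}$ contexts, so $\zeta^2=\sum_c\zeta_c^2/p_c$ has mean $O(\delta^2)$.

Now fix the sample. The tensor $W_j(c)$ is feasible in Step 2, so first-order optimality gives

$$\frac1n\sum_i\langle\Delta(C_i),\phi_i\rangle\big(\langle A_j(C_i),\phi_i\rangle-\hat r(X_i)^j\big)\le0 .$$

Replacing the sample average by an expectation changes the left side by $O(\sum_c|\Delta(c)|\zeta_c)$. By Cauchy–Schwarz this is $O(\|\Delta\|\zeta)$. Therefore

$$\|\langle\Delta,\phi\rangle\|^2\le\mathbb E\big[\langle\Delta,\phi\rangle(\hat r^j-\langle W_j,\phi\rangle)\big]+O(\|\Delta\|\zeta).$$

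Since $r^j=\langle w^{\otimes j},\eta^{\otimes j}\rangle$, we have $\|\hat r^j-\langle w^{\otimes j},\phi\rangle\|\lesssim\delta$. Both $\Delta$ and $\phi$ are functions of $(Z,C)$, so the expectation equals

$$\mathbb E\big[\langle\Delta,\phi\rangle\langle W_j^Z-W_j,\phi\rangle\big]+O(\|\Delta\|\delta).$$

Lemma A.1 bounds this by $O(\|\Delta\|\gamma)$. Lemma A.2 then yields $\|\Delta\|^2\lesssim\|\Delta\|(\gamma+\zeta)+\delta^2$, so $\|\Delta\|^2\lesssim\gamma^2+\zeta^2$. Average over the sample. ∎

We also use the following fact. If $a\ge0$ is nonzero and $a'$ is arbitrary, then

$$|\operatorname{nor}(a')-\operatorname{nor}(a)|_1\le2|a'-a|_1/|a|_1.\tag{A.2}$$

Indeed, taking the positive part moves $a'$ closer to $a$. If that part is nonzero, use the triangle inequality. Otherwise the right side is at least $2$.

*Proof of Theorem 4.4(a).* Under $P_t$, the joint law of $(Z,C,N,Y)$ has density

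$$a_{\nu,y}=\mathbb E[\eta_yw_y\,b_\nu(\hat r)\mid Z,C]$$

with respect to the $P_0$-law of $(Z,C)$ times counting measure on $(\nu,y)$. Thus $q:=P_t(Y=\cdot\mid Z,C,N)$ equals $\operatorname{nor}(a_N)$. By overlap, $|a_\nu|_1=\mathbb E[r\,b_\nu(\hat r)\mid Z,C]$ lies between positive constants.

Replace $\eta$ by $\hat\eta$ and $\hat r$ by $\langle\hat\eta,w\rangle$. Up to an error of norm $O(\delta)$, this turns $a_{\nu,y}$ into

$$\sum_j\beta_{\nu j}\,\hat\eta_y\,\big\langle W_j^Z,\ e_y\otimes\hat\eta^{\otimes(j-1)}\big\rangle .$$

The algorithm computes the same expression with $A_j(C)$ in place of $W_j^Z$. Lemmas A.1 and A.3 and (A.2) give $\mathbb E_t|f_t-q|^2\lesssim\gamma^2$, averaged over the sample. Given the sample, $f_t$ is a function of $(Z,C,N)$. Hence

$$L_t(f_t)=L_t^*(Z,C,N)+\mathbb E_t|f_t-q|^2\le L_t^*(Z,C,N)+O(\gamma^2).\tag{A.3}$$

Conditioning on fewer variables can only increase $L_t^*$, which proves the Brier bounds. The classification error of $\arg\max f_t$ exceeds that of $\arg\max q$ by at most $\sqrt2\,\mathbb E_t|f_t-q|\lesssim\gamma$. ∎

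## B Proof of Theorem 4.4(b)

Let $q^0=P_t(Y=\cdot\mid Z,C)$ and $q^*=P_t(Y=\cdot\mid X)$. Define

$$G_0=L_t^*(\Phi)-L_t^*(Z,C),\qquad G_1=\mathbb E_t|q-q^0|^2,\qquad G_*=\mathbb E_t|q^*-q^0|^2 .$$

The coins are independent of $Y$ given $X$, so $L_t^*(\Phi)-L_t^*(X)=G_0+G_*$. Also, (A.3) reads

$$L_t(f_t)\le L_t^*(\Phi)-G_0-G_1+O(\gamma^2).$$

Since $0\le G_0\le1$, it suffices to prove $G_*^2\lesssim G_1+\gamma^2$.

View $W_2$ as a matrix. Let $\Pi$, a function of $C$, be the orthogonal projection onto $W_1^\perp$. Write $\circ$ for the entrywise product.

**Step 1: the remaining gain is controlled by $\Pi W_2$.** We have $w=\lambda W_1+\Pi w$ with $\lambda>0$, because both $w$ and $W_1$ are positive. Since $q^*=\operatorname{nor}(\eta\circ w)$, (A.2) gives

$$|q^*-\operatorname{nor}(\hat\eta\circ W_1)|\lesssim|\Pi w|+|\hat\eta-\eta| .$$

Among functions of $(Z,C)$, $q^0$ is closest to $q^*$ in $L^2(P_t)$. Therefore

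$$G_*\lesssim\mathbb E|\Pi w|^2+\delta^2=\mathbb E\operatorname{tr}(\Pi W_2)+\delta^2\lesssim\|\Pi W_2\|+\delta^2.\tag{B.1}$$

**Step 2: $\Pi W_2$ is controlled by the gain from $N$.** We have

$$\frac{J-1}{2\Gamma}\operatorname{Cov}_t(e_Y,\hat r\mid Z,C)=\operatorname{Cov}_t(e_Y,N\mid Z,C)=\mathbb E_t[(q-q^0)N\mid Z,C].$$

By overlap, the right side has squared norm $O(G_1)$. Put $\tau=\mathbb E_t[\hat r\mid Z,C]$, which lies in $[\Gamma^{-1},\Gamma]$. Then

$$\mathbb E[r\mid Z,C]\ \operatorname{Cov}_t(e_Y,\hat r\mid Z,C)=\mathbb E[(\eta\circ w)(\hat r-\tau)\mid Z,C].$$

Replace $\eta$ by $\hat\eta$ and $\hat r$ by $\langle\hat\eta,w\rangle$, and apply Lemma A.1. The right side becomes $\hat\eta\circ(W_2\hat\eta-\tau W_1)$, up to an error of norm $O(\gamma)$.

We may change the first factor back to $\eta$ at cost $O(\delta)$, and its entries are at least $\Gamma^{-1}$. Since $J\ge2$, we obtain

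$$\|W_2\hat\eta-\tau W_1\|^2\lesssim G_1+\gamma^2 .$$

Applying $\Pi$ removes $\tau W_1$. Lemma A.2 with $j=1$, applied to each row of $\Pi W_2$, then gives $\|\Pi W_2\|^2\lesssim G_1+\gamma^2$. Together with (B.1), this proves the claim. ∎

## C Proof of Corollary 4.5

**(i)** Let $\Phi$ be $g$ rounded to a net of mesh $\varepsilon'$. Then $H(\Phi)\le K\log(3/\varepsilon')$ and $L_t^*(\Phi)\le L_t(g)+3\varepsilon'$. After decreasing $c_1$ if needed, the map $x\mapsto x-c_1(x-L_t^*(X))^2$ is increasing and 1-Lipschitz on the relevant range. Take $\varepsilon'$ and $\delta^2$ to be small multiples of $\varepsilon$. By (4.1), $c_2\varepsilon_t>\varepsilon/2$ on only $O(\varepsilon^{-1}\log(1/\varepsilon))$ domains.

**(ii)** Take $T=m+1$ and $\delta^2=1/m$. Draw $t$ uniformly from $\{1,\dots,T\}$ and build the context from the first $t-1$ training domains. By exchangeability, the test domain may be placed at position $t$. Average the theorem over $t$.

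**(iii)** A nonzero homogeneous polynomial vanishes on a null subset of the simplex. So the infimum of its mean square over densities bounded by $\Lambda$ is positive. This infimum is continuous in the coefficients. By compactness, Definition 4.2 holds for every $J$, with $\rho=\rho(J,K,\Lambda)$.

Until the last paragraph of this proof, constants depend only on $K$ and $\Gamma$. Put $\tilde r=2\Gamma N/(J-1)$. Among the at most $M$ values of $w$, let $\hat v$ minimize $|\langle\hat\eta,v\rangle-\tilde r|$. It is a function of $(\hat\eta,N)$, and

$$|\langle\eta,\hat v-w\rangle|\le2|\tilde r-r|+O(|\hat\eta-\eta|).$$

The right side has mean $O(J^{-1/2}+\delta)$.

For a unit vector $d$, the part of the simplex where $|\langle\eta,d\rangle|\le h$ has volume $O(h)$. To see this, join it to the origin and note that the resulting cone lies in a slab of width $2h$. Given $U$, the value $w$ is fixed. A union bound over the other values and Markov's inequality give

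$$P_0(|\hat v-w|>\alpha)\le O\big(M\Lambda h/\alpha+(J^{-1/2}+\delta)/h\big).$$

Using the head $\operatorname{nor}(\hat\eta\circ\hat v)$ and (A.2), we find

$$L_t^*(\hat\eta,N)-L_t^*(X)\le O\big(\alpha^2+\delta^2+M\Lambda h/\alpha+(J^{-1/2}+\delta)/h\big).$$

Choose $\alpha$, $h$, $J$ and $\delta$, in that order, to make this at most $\varepsilon/3$ and to ensure $c_2\delta^2\le\varepsilon/3$. Apply Theorem 4.4(a) with constant $\Phi$, and use (4.1) to count the domains with $c_2\varepsilon_t>\varepsilon/3$. ∎

## D Proof of Theorem 4.6

**(a)** Choose a measurable $\Psi$ such that, for uniform $\xi\in[0,1)$, the vector $\Psi(p,r,\xi)$ has the conditional law of $w$ given $\eta=p$ and $\langle\eta,w\rangle=r$. Let

$$X=(\eta,R_1,\xi_1,\dots,R_T,\xi_T).$$

Under $P_0$ and given $\eta$, the $R_t$ are independent copies of $\langle\eta,w\rangle$, and the $\xi_t$ are independent uniforms. Given $X$, the label has law $\eta$. Draw hidden independent uniform parameters $\theta_1,\dots,\theta_T$, and define $P_t$ by the ratio

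$$w_t=\Psi(\eta,\ R_t,\ \xi_t+\theta_t\bmod1).$$

For each fixed $\theta$, the $w_t$ are independent copies of $w$, jointly independent of $\eta$, and $\langle\eta,w_t\rangle=R_t$. Take $U=(w_1,\dots,w_T)$.

The unlabeled distribution of $P_t$ has ratio $R_t$, which does not depend on $\theta$. No other domain depends on $\theta_t$. Hence $f_t$ is independent of $\theta_t$, and its expected loss is its loss under the average of $P_t$ over $\theta_t$. That average has ratio $\mathbb E[w_t\mid\eta,R_t]$, so its Bayes loss is $L_t^*(\eta,r_t)$.

**(b)** Apply (a) to

$$\eta=\Big(\frac{1-s}2,\ \frac{1+s}2\Big),\qquad w=(V-\sigma D,\ V+\sigma D).$$

Here $s,D,V$ are independent, $s$ is uniform on $[-\frac12,\frac12]$, $D$ is a uniform sign, and $V$ has density $p(v)=2\cos^2(\pi(v-1))$ on $[\frac12,\frac32]$. Overlap holds with $\Gamma=4$. Informativeness of every order holds because $s$ is uniform given $U$. Since $\mathbb E[w\mid\eta]=(1,1)$, we have $P_t(Y=\cdot\mid\eta)=\eta$, so $\eta$ is stable.

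Now $r=V+\sigma sD$, and

$$P_t(Y=2\mid X)-\eta_2=\frac{\sigma(1-s^2)}{2r}\,D.\tag{D.1}$$

Thus $L_t(\eta)-L_t^*(X)\asymp\sigma^2$.

The posterior given $(\eta,r)$ is obtained by replacing $D$ in (D.1) with $\mathbb E[D\mid s,r]$. Write $p_\pm(r)=p(r\mp\sigma s)$. Since $\sqrt p$ is Lipschitz with bounded support,

$$\mathbb E\big[\mathbb E[D\mid s,r]^2\mid s\big]=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2=O(\sigma^2).$$

Hence $L_t(\eta)-L_t^*(\eta,r)=O(\sigma^4)$, and (a) gives the claim.

**(c)** Let $Q=T/k$. Add to $X$ and $U$ an independent coordinate $\iota$, uniform on $\mathbb Z_Q$. In domain $t$, keep the ratio from (b) when $\iota\equiv t\pmod Q$, and use $(1,1)$ otherwise. The same averaging over $\theta_t$ shows that every learner's expected gain over $\eta$ is at most $O(\sigma^4/Q)$.

Let $\Phi$ record $\iota$, the $k$ signs $D_t$ with $t\equiv\iota$, and $s$ rounded to mesh $\sigma^4/Q$. On the active block,

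$$P_t(Y=2\mid s,\iota,D_t)=\eta_2+\frac{\sigma(1-s^2)D_t}{2(1+\sigma sD_t)},$$

and elsewhere this posterior is $\eta_2$. It gains $\Omega(\sigma^2/Q)$ over $\eta$. It is Lipschitz in $s$, so rounding costs $O(\sigma^4/Q)$.

Fix $\sigma$ to be a small absolute constant. Then $H(\Phi)\le k+O(\log2T)$, and the learner's expected excess over $L_t^*(\Phi)$ is $\Omega(1/Q)=\Omega(k/T)$. ∎
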